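# EXACT LAWS FOR TROPICAL SUPPORT VECTOR MACHINES ON RANDOM DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how tropical support vector machines (SVMs) behave on random data. Two general properties of random tropical cones give exact, finite-size descriptions of the laws of the optimal margin and of the overlap between classes. From these we derive a tropical Gardner formula: for two equal classes of Gaussian noise, with $\alpha d$ points in dimension $d$, the margin is asymptotic to $\log(2/\alpha)/\sqrt{2\log d}$ when $\alpha<2$. The formula extends to several classes, to data carrying a signal, and to other noise laws. The overlap becomes positive only at $\alpha=3$, so there is a whole phase in which inseparable data have no overlap. Finally, we compute the limiting test error under Gumbel noise. It does not depend on $\alpha$ in the separable phase: the hard-margin classifier is no more accurate than one built from a single example of each class.

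## 1. Introduction

We equip $\mathbb R^d$ with the max-plus operations, namely the coordinatewise maximum $\vee$ and the addition of constants. The data points $x_1,\dots,x_p$ are the columns of a matrix $X\in\mathbb R^{d\times p}$, whose rows are the *features*. Point $j$ has class $c(j)\in[n]$, and class $c$ has $p_c\geq1$ points. When $n=2$, the classes are written $+$ and $-$.

**Definition 1.** An *apex* $a\in\mathbb R^d$ and a partition $\{I^1,\dots,I^n\}$ of $[d]$ define a *tropical hyperplane classifier*. It gives $x$ the class $c$ when the largest coordinate of $x-a$ has its index in $I^c$.

**Definition 2.** For $n\geq2$, the *margin* $\nu(X)$ is the supremum of the $t>0$ for which some such classifier satisfies
$$\max_{I^{c(j)}}(x_j-a)\geq t+\max_{[d]\setminus I^{c(j)}}(x_j-a)\qquad\text{for all } j\in[p].$$
If there is no such $t$, we set $\nu(X)=0$ and call the data *inseparable*.

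**Definition 3.** The *hull* of class $c$ is $V^c:=\{\bigvee_{c(j)=c}(x_j+\lambda_j),\ \lambda\in\mathbb R^p\}$. For $d\geq2$, the *overlap* $r(X)$ is the supremum of the radii of the balls contained in $\bigcap_cV^c$, for the tropical norm $\|u\|:=\max u-\min u$. It is $0$ if the intersection is empty.

**The random classification problem.** Tropical SVMs go back to Gärtner and Jaggi [8]. Boïté and Molfessis [3] compute both $\nu(X)$ and $r(X)$ from the values of mean payoff games. We ask what these values are on random data, and how well the resulting classifier predicts.

For classical hyperplanes, much is known. Cover [6] and Candès and Sur [5] located the separability threshold. Gardner [7] found the margin, in a formula proved by Shcherbina and Tirozzi [13]. Montanari et al. [11] computed the test error.

On the tropical side, Yoshida et al. [14] give a VC bound, and study added noise features at fixed sample size through extreme value statistics. The running time of algorithms on random games is studied in [2, 10]. To our knowledge, the law and the high-dimensional limit of $\nu(X)$ and $r(X)$ were unknown. We prove the following.

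1. Both laws have exact representations at every finite size (Theorems 12 and 15). For instance, with pure Gumbel noise and a Poisson number $D$ of features,
$$\nu(X)\overset{\text{law}}=\frac12\log^+\frac{\Gamma_{D_+}\Gamma_{D_-}}{\Gamma_{p_+}\Gamma_{p_-}},$$
where $D_\pm$ are copies of $D$, $\Gamma_k$ is a sum of $k$ standard exponentials, and the four factors are independent.
2. When $p$ is proportional to $d$, both quantities have explicit limits, which are common to a class of noise laws including the Gaussian (Theorems 18 and 20).
3. Under Gumbel noise, the classifier of [3] has an explicit limiting test error, and its learning curve is flat (Theorem 22).

Throughout, $\log^+:=\max(\log,0)$, and the letters $E,E'$ with indices denote independent standard exponential variables. The *Gumbel law* is that of $-\log E$. "With high probability" means with probability tending to $1$ as $d\to\infty$.

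## 2. Random Tropical Cones

**2.1. Witnesses.** In this section, we write the margin and the overlap as two instances of one feasibility problem.

**Definition 4.** Fix $t>0$ and a partition of $[N]$ into $q\geq2$ blocks. A vector $\xi\in\mathbb R^N$ *witnesses* $j\in[N]$ *at* $u\in\mathbb R^N$ when
$$\xi_j-u_j\geq t+\xi_k-u_k\qquad\text{for all $k$ outside the block of $j$.}$$

As $t>0$, the indices that $\xi$ witnesses at a given $u$ all lie in one block. The second part of the next statement is essentially the witness criterion of Akian et al. [1].

**Proposition 5.** *Let $t>0$.*

*(1) Take $N=p$, with the classes as blocks. Then $\nu(X)\geq t$ if and only if, at some $u$, every $j$ is witnessed by a row of $X$.*

*(2) Take $N=d$, with singletons as blocks. Then $r(X)\geq t$ if and only if, at some $a$, every $i$ is witnessed by a point of every class.*

*Proof.* (1) Given a classifier of margin at least $t$, set $u_j:=\max(x_j-a)$. This maximum is reached at some $i\in I^{c(j)}$. Then $X_{ij}-u_j=a_i$, whereas $X_{ik}-u_k\leq a_i-t$ if $c(k)\neq c(j)$. So row $i$ witnesses $j$.

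Conversely, put $i$ in $I^c$ if row $i$ witnesses a point of class $c$, and place the other rows arbitrarily. For $i\in I^c$, set $a_i:=t+\max_{c(k)\neq c}(X_{ik}-u_k)$. Then $X_{ij}-a_i\geq u_j$ when row $i$ witnesses $j$, and $X_{ij}-a_i\leq u_j-t$ when $i\notin I^{c(j)}$.

(2) The greatest element of $V^c$ below $y$ is $P^c(y)$, where
$$P^c(y)_i:=\max_{c(j)=c}\big(X_{ij}-\max(x_j-y)\big).\tag{2.1}$$
So $y\in V^c$ if and only if each $i$ maximizes $x_j-y$ for some $j$ of class $c$. If the ball of center $a$ and radius $t$ lies in $V^c$, applying this to $y=a+te_i$ gives a witness of $i$. Conversely, if $x_j$ witnesses $i$ at $a$, then $i$ maximizes $x_j-y$ for every $y$ in that ball.

In both cases, the witness conditions define a finite union of closed polyhedra in $(u,t)$ or $(a,t)$. Its projection on $t$ is closed, so positive suprema are attained. □

**Definition 6.** A *tropical cone* is a subset of $\mathbb R^N$ stable under $\vee$ and under the addition of constants. A set $C\subset\mathbb R^N$ has *type $j$* when $u\in C$ and $v-v_j\geq u-u_j$ imply $v\in C$.

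Sets of type $j$ are tropical cones, and are stable under unions and intersections. The set of $u$ at which $\xi$ witnesses $j$ is closed and has type $j$. Tropical cones are stable under intersections. They are also connected, since the path $s\mapsto u\vee(v+s)$, $s\leq0$, joins $u$ to $u\vee v$.

We will use the usual maximum principle in the following form.

**Lemma 7.** *Let $C_j$ have type $j$ for each $j\in[N]$. If some $u$ belongs to none of the $C_j$, then $\bigcap_jC_j=\emptyset$.*

*Proof.* Let $v$ be in the intersection, and let $j$ maximize $v-u$. Then $u-u_j\geq v-v_j$, so $u\in C_j$. □

**2.2. Splitting the sample.** All blocks draw their witnesses from the same vectors, so their constraints are dependent. Connectedness allows us to remove this dependence exactly.

Fix a closed tropical cone $K\subset\mathbb R^N$ and a probability law on $\mathbb R^N$. Draw $\ell$ independent vectors from this law, and let $U(\ell)$ be the probability that, at some $u\in K$, every index is witnessed by one of them. Define $Q(\ell_1,\dots,\ell_q)$ likewise, except that each block $b$ must find its witnesses in its own independent sample, of size $\ell_b$.

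**Theorem 8.** *(Splitting) We have*
$$U(\ell)=\sum_{\ell_0+\dots+\ell_q=\ell}\frac{\ell!}{\ell_0!\cdots\ell_q!}\,(1-q)^{\ell_0}\,Q(\ell_1,\dots,\ell_q).\tag{2.2}$$
*If $D,D_1,\dots,D_q$ are independent Poisson variables with the same mean, then $\mathbb E\,U(D)=\mathbb E\,Q(D_1,\dots,D_q)$.*

*Proof.* Fix the vectors $\xi_1,\dots,\xi_\ell$, and give each one a set of blocks whose indices it is allowed to witness. The $u\in K$ at which every index has an allowed witness form a tropical cone. Let the allowed set $A\subset[q]$ of one vector $\xi_i$ vary, the others being fixed. Write $S(A)$ for this cone, and $\Phi(A)$ for the indicator that it is nonempty. We claim that
$$\Phi([q])=\sum_{b\in[q]}\Phi(\{b\})+(1-q)\,\Phi(\emptyset).\tag{2.3}$$

As $\Phi$ is nondecreasing, this is clear unless $S(\emptyset)=\emptyset$ and $S([q])\neq\emptyset$. In that case, let $K_b$ be the set of $u$ at which $\xi_i$ witnesses an index of block $b$. The sets $K_b$ are closed and pairwise disjoint, and they cover $S([q])$ because $S(\emptyset)$ is empty. Being connected, $S([q])$ lies in a single $K_b$. Hence $S(\{b\})=S([q])$, while $S(\{b'\})=S(\emptyset)=\emptyset$ for $b'\neq b$. This proves (2.3).

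Applying (2.3) to $\xi_1,\dots,\xi_\ell$ in turn and taking expectations gives (2.2). Multiply (2.2) by $e^{-\lambda}\lambda^\ell/\ell!$ and sum over $\ell$. The series converges absolutely, and the sum over $\ell_0$ turns $e^{-\lambda}$ into $e^{-q\lambda}$. This is the second assertion. □

**2.3. Replacing the constraints.** Once the constraints are independent, very little about them matters.

**Theorem 9.** *(Replacement) Let $C_1,\dots,C_m$ be independent random closed subsets of $\mathbb R^N$, of fixed types $j_1,\dots,j_m$. Then $\mathbb P(\bigcap_kC_k\neq\emptyset)$ depends only on the functions $u\mapsto\mathbb P(u\in C_k)$.*

*Proof.* Let $C$ be a random set of type $j$, and $K$ a fixed nonempty closed tropical cone. For every large integer $s$, the set $\{u\in K\cap[-s,s]^N,\ u_j=0\}$ is nonempty, compact and stable under $\vee$. It therefore has a greatest element $u^s$, which is nondecreasing in $s$. As $C$ has type $j$, the events $\{u^s\in C\}$ increase, and their union is $\{C\cap K\neq\emptyset\}$. Hence
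$$\mathbb P(C\cap K\neq\emptyset)=\lim_{s\to\infty}\mathbb P(u^s\in C).$$

Now condition on all the sets but $C_k$, and take $K$ to be their intersection. By the formula above, replacing $C_k$ by an independent set with the same type and the same function $\mathbb P(u\in\cdot)$ leaves the probability unchanged. We do this for each $k$ in turn. □

**Remark 10.** We will use Theorem 9 to replace many random entries by one exponential threshold. Threshold representations of this kind are known for monotone growth processes: see Sellke [12] for epidemics and Kempe et al. [9] for cascades. Gamma laws also arise for Poisson stopping sets [15], and Brunet and Derrida [4] use Gumbel weights, redrawn at each step, to solve a max-plus dynamics. Here the weights are drawn once, and we solve an eigenproblem.

**Example 11.** Let $T$ be a random Shapley operator on $\mathbb R^N$, that is, a nondecreasing map commuting with the addition of constants. Suppose that its coordinates are independent and that it has an eigenvector. Its eigenvalue is at least $\lambda$ if and only if the sets $\{u,\ T_j(u)\geq\lambda+u_j\}$ intersect. So the law of the eigenvalue depends only on the laws of the real variables $T_j(u)$.

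For independent Gumbel variables $Z_{ij}$, the variable $\max_j(\mu_{ij}+Z_{ij}+u_j)$ has the law of $\log\sum_je^{\mu_{ij}+u_j}-\log E_i$. Hence, for any real square matrix $\mu$, the maximal cycle mean of $\mu+Z$ has the law of the logarithm of the Perron root of $(e^{\mu_{ij}}/E_i)$.

## 3. Exact Laws

**3.1. The margin.** Let $X_{ij}=\mu_{ij}+Z_{ij}$. The rows $\mu_i$ of the *signal* are i.i.d., with an arbitrary law on $\mathbb R^p$. The entries of the *noise* $Z$ are i.i.d., independent of the signal, with a continuous distribution function $F$. We set $\Lambda:=-\log F$, a continuous nonincreasing map to $[0,+\infty]$ that tends to $0$ at $+\infty$.

Take disjoint index sets $R^1,\dots,R^n$ of sizes $d_1,\dots,d_n$, and an independent signal row $\mu_i$ for each index. Let $Q_t(d_1,\dots,d_n)$ be the probability that the following system has a solution $(u,v)$:
$$\sum_{k:\,c(k)\neq c}\Lambda(u_k-v_i-\mu_{ik})\leq E_i\qquad(c\in[n],\ i\in R^c),\tag{3.1}$$
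$$\sum_{i\in R^{c(j)}}\Lambda(t+u_j-v_i-\mu_{ij})\geq E'_j\qquad(j\in[p]).\tag{3.2}$$

**Theorem 12.** *Let $t>0$. With $d$ features,*
$$\mathbb P(\nu(X)\geq t)=\sum_{d_0+\dots+d_n=d}\frac{d!}{d_0!\cdots d_n!}\,(1-n)^{d_0}\,Q_t(d_1,\dots,d_n).$$
*With a Poisson number $D$ of features, $\mathbb P(\nu(X)\geq t)=\mathbb E\,Q_t(D_1,\dots,D_n)$, where the $D_c$ are independent copies of $D$.*

*Proof.* By Proposition 5 and Theorem 8, it suffices to show that $Q_t$ is the probability of feasibility when each class $c$ has its own rows, indexed by $R^c$. Introduce a variable $v_i$ for each row. Every point has a witness at $u$ if and only if, for some $v$,
$$X_{ik}\leq u_k-v_i\ \text{ for all $k$ with } c(k)\neq c\qquad(c\in[n],\ i\in R^c),$$
$$X_{ij}\geq t+u_j-v_i\ \text{ for some } i\in R^{c(j)}\qquad(j\in[p]).$$

These constraints are closed. The one indexed by $i$ has the type of the coordinate $v_i$, and the one indexed by $j$ has the type of $u_j$. They involve disjoint sets of entries, so they are independent given the signal.

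At a fixed $(u,v)$, the first holds with probability $e^{-L}$, where $L$ is the left side of (3.1). The second holds with probability $1-e^{-L'}$, where $L'$ is the left side of (3.2). The constraints (3.1) and (3.2) are also closed and independent, with the same types and the same probabilities. Theorem 9 concludes. □

**Corollary 13.** *Take two classes, Gumbel noise and a Poisson number $D$ of features. Suppose that $\mu_{ij}=\mu_i^{c(j)}$, and let $\Delta_i:=\mu_i^+-\mu_i^-$. Then, with $|R^\pm|=D_\pm$,*
$$\nu(X)\overset{\text{law}}=\frac12\log^+\frac{A^+A^-}{\Gamma^+\Gamma^-},\qquad A^\pm:=\sum_{i\in R^\pm}E_ie^{\pm\Delta_i},\quad\Gamma^\pm:=\sum_{c(j)=\pm}E_j'.$$

*Proof.* Here $\Lambda(x)=e^{-x}$. Let $S^\pm:=\sum_{c(j)=\pm}e^{-u_j}$. The best choice of $v$ makes (3.1) an equality, and (3.2) becomes $e^{-t-u_j}A^\pm\geq E'_jS^\mp$ for $c(j)=\pm$. For given $S^\pm$, this is solvable if and only if $e^{-t}S^\pm A^\pm\geq\Gamma^\pm S^\mp$ for both signs. A suitable ratio $S^+/S^-$ exists if and only if $A^+A^-\geq e^{2t}\Gamma^+\Gamma^-$. □

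**Example 14.** Take four points of pure Gumbel noise and $d=3$. They are separable with probability $3Q(2,1)+3Q(1,2)-6Q(1,1)$, where $Q(k,l)=\mathbb P(\Gamma_k\Gamma_l>\Gamma_{p_+}\Gamma_{p_-})$ with independent factors. This equals $9/10$ for class sizes $(3,1)$, and $4/5$ for $(2,2)$. Counting the two constant labelings, the mean number of separable labelings is $2+8\cdot\frac9{10}+6\cdot\frac45=14$, in agreement with Cover's count [6].

**3.2. The overlap.** Here we need no assumption on the distribution of a point. Let $W_i(a)$ be the set of vectors of $\mathbb R^d$ that witness $i$ at $a$, with singletons as blocks.

**Theorem 15.** *Let the classes be independent Poisson point processes on $\mathbb R^d$, with arbitrary finite intensity measures $\Theta_1,\dots,\Theta_n$. For $t>0$,*
$$\mathbb P(r(X)\geq t)=\mathbb P\big(\exists a\in\mathbb R^d,\ \forall c\in[n],\ \forall i\in[d],\quad\Theta_c(W_i(a))\geq E_{ci}\big).\tag{3.3}$$

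*Proof.* We start from Proposition 5 and apply Theorem 8 to each class in turn. Each time we condition on the samples of the other classes, and take $K$ to be the cone that they define. In the end, each pair $(c,i)$ has its own independent process of intensity $\Theta_c$, which must meet $W_i(a)$. This constraint is closed, has type $i$, and holds with probability $1-e^{-\Theta_c(W_i(a))}$.

The constraint in (3.3) has the same type and the same probability. It is closed because $a\mapsto\Theta_c(W_i(a))$ is upper semicontinuous, by Fatou's lemma. Theorem 9 concludes. □

## 4. A Tropical Gardner Formula

From now on, $n$ is fixed, $d\to\infty$ and $p_c/d\to\alpha_c\in(0,\infty)$. We set $\alpha:=\sum_c\alpha_c$.

**Definition 16.** The noise is *regular, with scale* $s_d>0$, when there are reals $m_d$ such that
$$d\,\Lambda(m_d+s_dx)=(1+o(1))\,e^{-x}\qquad\text{uniformly for }|x|\leq3\log\log d.\tag{4.1}$$

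The standard Gumbel, exponential, Laplace and logistic laws are regular, with $s_d=1$. The standard Gaussian law is regular with $s_d=(2\log d)^{-1/2}$. To see this, take $1-F(m_d)=1/d$ and use Mills' ratio, noting that $m_ds_d=1+O(\log\log d/\log d)$.

**4.1. The limiting margin.** We consider regular noise and
$$X_{ij}=s_d\,\mu_i^{c(j)}+Z_{ij},\tag{4.2}$$
where the $\mu_i$ are independent copies of a fixed bounded random vector $\mu\in\mathbb R^n$. We write $w^c:=e^{\mu^c}$.

**Lemma 17.** *There is a unique $\kappa\in\mathbb R$ for which the equations*
$$\mathbb E\left[\frac{w^cS^c}{\sum_{c'\neq c}w^{c'}S^{c'}}\right]=\alpha_c\,e^\kappa\qquad(c\in[n])\tag{4.3}$$
*have a solution $S\in(0,\infty)^n$.*

*Proof.* The equations read $G(S)=e^{-\kappa}S$, where $G(S)^c:=\alpha_c\big/\mathbb E[w^c/\sum_{c'\neq c}w^{c'}S^{c'}]$. This quantity is within constant factors of $\sum_{c'\neq c}S^{c'}$. So $G$ extends continuously to the closed simplex, where it is never the zero vector, and Brouwer's theorem gives an eigenvector. That eigenvector is positive, since $S^c=0$ implies $G(S)^c>0$. As $G$ is nondecreasing and homogeneous, all positive eigenvectors have the same eigenvalue. □

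**Theorem 18.** *If $\kappa\geq0$, then $\nu(X)/s_d\to\kappa$ in probability. If $\kappa<0$, the data are inseparable with high probability.*

*Proof.* By Proposition 5, adding features cannot decrease the margin. So it suffices to treat Poisson numbers of features, with means $d\pm d^{2/3}$. By Theorem 12, we are left with the system (3.1)–(3.2), where $|R^c|/d\to1$ in probability.

Fix $\kappa'\geq0$ and a small $\delta>0$, and write
$$t=s_d\kappa',\qquad u_j=m_d-s_d\log z_j,\qquad v_i=s_d\log y_i.$$
When $y_i$ and $z_j$ lie in $[1/C,C\log d]$ for a constant $C$, (4.1) applies. The term $(i,j)$ is then $(1+o(1))\,w_i^{c(j)}y_iz_j/d$ in (3.1), and $e^{-\kappa'}$ times this expression in (3.2), uniformly.

With high probability, all the exponential variables are at most $2\log d$. The estimates below are uniform in $i$ and $j$, because they apply the law of large numbers to only $2n$ averages. With $S$ from Lemma 17, let $b_i:=\sum_{c'\neq c}w_i^{c'}S^{c'}$ for $i\in R^c$. By (4.3), $\mathbb E[w_i^c/b_i]=\alpha_ce^\kappa/S^c$.

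*Suppose that $0<\kappa'<\kappa$.* Set
$$z_j:=(E_j'\vee\delta)\,\frac{S^{c(j)}}{\alpha_{c(j)}},\qquad y_i:=(1-\delta)\frac{E_i}{b_i}\quad\text{if }E_i\geq\delta.$$
If $E_i<\delta$, take $v_i$ so negative that (3.1) holds. Such rows add nonnegative terms to (3.2), which we discard.

We have $\mathbb E[E\vee\delta]\leq1+\delta$ and $\mathbb E[E\mathbf 1_{E\geq\delta}]\geq1-\delta$. So for $E_i\geq\delta$, the left side of (3.1) is at most $(1+o(1))(1-\delta^2)E_i$. The left side of (3.2) is at least $(1+o(1))(1-\delta)^2e^{\kappa-\kappa'}E'_j$. For small $\delta$, the system is thus feasible with high probability.

*Suppose that $\kappa'>\kappa$.* Set
$$y_i:=(1+3\delta)\frac{E_i\vee\delta}{b_i},\qquad z_j:=E'_j\,\frac{S^{c(j)}}{\alpha_{c(j)}}\quad\text{if }E_j'\geq\delta.$$
If $E'_j<\delta$, take $u_j$ so large that (3.2) fails. Such points add nonnegative terms to (3.1).

The left side of (3.1) is at least $(1+o(1))(1+3\delta)(1-\delta)E_i$. For $E_j'\geq\delta$, the left side of (3.2) is at most $(1+o(1))(1+3\delta)(1+\delta)e^{\kappa-\kappa'}E'_j$. For small $\delta$, with high probability, $(u,v)$ violates every constraint. There is one constraint of each type, so the system is infeasible by Lemma 7.

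If $\kappa<0$, this last argument applies with $\kappa'=0$. Infeasibility at $t=0$ implies infeasibility at every $t>0$, so $\sup_{t>0}\mathbb P(\nu(X)\geq t)\to0$. □

**Example 19.** For two classes, with $\Delta:=\mu^+-\mu^-$,
$$\kappa=\frac12\log\frac{\mathbb E[e^{\Delta}]\,\mathbb E[e^{-\Delta}]}{\alpha_+\alpha_-}.$$
For $n$ classes and no signal, $\kappa$ solves $\sum_c\alpha_c/(\alpha_c+e^{-\kappa})=1$. With equal classes, the number of points per dimension that can be stored at margin $s_d\kappa$ is therefore
$$\alpha(\kappa)=\frac n{n-1}\,e^{-\kappa}.$$

**4.2. The limiting overlap.** We now take regular noise and no signal, and allow $n=1$.

**Theorem 20.** *Let $h:=\mathbb E[\max_cE_c/\alpha_c]$. If $h\leq1$, then $r(X)/s_d\to\log(1/h)$ in probability. If $h>1$, then $r(X)=0$ with high probability.*

*Proof.* Adding points cannot decrease the overlap. So we may take Poisson class sizes, with means $p_c\pm d^{2/3}$, and apply Theorem 15. Fix $\kappa'\geq0$, and write $t=s_d\kappa'$ and $a_i=-s_d\log z_i$.

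We first estimate the probability of a witness. Let $I\subset[d]$, with $z_i\in[1/C,C\log d]$ on $I$ and $d^{-1}\sum_Iz_i\to\zeta>0$. For a noise vector $Z$, we claim that, uniformly in $i\in I$,
$$d\;\mathbb P\Big(Z_i-a_i\geq t+\max_{I\setminus\{i\}}(Z-a)\Big)=(1+o(1))\,\frac{e^{-\kappa'}z_i}{\zeta}.\tag{4.4}$$

Let $M:=\max_{k\in I\setminus\{i\}}\big((Z_k-m_d)/s_d+\log z_k\big)$ and $L:=\frac32\log\log d$. By (4.1),
$$\mathbb P(M\leq x)=\exp\big(-(\zeta+o(1))e^{-x}\big)\qquad\text{uniformly for }|x|\leq L.$$
Hence $\mathbb P(M<-L)=o(1/d)$ and $\mathbb E[e^{-M}\mathbf 1_{|M|\leq L}]\to1/\zeta$. The left side of (4.4) is the mean of
$$d\,\big(1-F(m_d+s_d(M+\kappa'-\log z_i))\big).$$
This variable is at most $d$ when $M<-L$, and is $O(z_ie^{-L})$ when $M>L$. In between, it equals $(1+o(1))z_ie^{-\kappa'-M}$. This proves (4.4).

Now let $\eta_i:=\max_cE_{ci}/\alpha_c$. These variables are i.i.d. with mean $h$, and are all $O(\log d)$ with high probability.

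If $e^{\kappa'}h<1$, take $I=[d]$ and $z_i=\eta_i\vee\delta$, so that $\zeta\leq h+\delta$. For small $\delta$, (4.4) shows that every constraint of (3.3) holds with high probability.

If $e^{\kappa'}h>1$, take $I=\{i,\ \eta_i\geq\delta\}$ and $z_i=\eta_i$ on $I$, so that $\zeta\geq h-\delta$. The event in (4.4) contains $\{Z\in W_i(a)\}$. So for small $\delta$ and each $i\in I$, the constraint of the class achieving $\eta_i$ fails. For $i\notin I$, take $a_i$ so large that the constraints of type $i$ fail too. Lemma 7 gives infeasibility. When $h>1$, we take $\kappa'=0$ and conclude as in Theorem 18. □

**Remark 21.** For two equal classes, $h=3/\alpha$. Pure noise thus has three phases:

| | $\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|
| margin | $\sim s_d\log(2/\alpha)$ | $0$ | $0$ |
| overlap | $0$ | $0$ | $\sim s_d\log(\alpha/3)$ |

Hulls that meet with empty interior, a case left aside in [3, Remark 19], are therefore typical throughout the middle phase.

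Such data are far from separable. A labeling realized strictly by a tropical hyperplane is realized by a linear hyperplane on the points $e^{\beta x_j}$, for large $\beta$. By [6], there are at most $2^{pH(1/\alpha)+o(p)}$ such labelings, where $H$ is the binary entropy. The true labeling is uniform among balanced ones, given the points. By a union bound, with high probability every tropical classifier makes at least $\varepsilon p$ errors, counting ties as errors, for any $\varepsilon<1/2$ with $H(\varepsilon)+H(1/\alpha)<1$.

## 5. The Test Error

In this section, we take model (4.2) with two classes and Gumbel noise, so that $s_d=1$. We assume that $\kappa>0$.

**5.1. The hard-margin classifier.** Let $T:=\min(P^+,P^-)$, with $P^\pm$ as in (2.1). The classifier of [3, Proposition 21] comes from an *eigenpair* $(a,t)$, by which we mean $T(a)=a-t$ with $t>0$. Its apex is $a$, and $i\in I^\pm$ when $P^\pm(a)_i>P^\mp(a)_i$. Ties are broken arbitrarily.

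An eigenpair exists with high probability. Indeed, the range of $T$ is bounded modulo constants, so $T$ has an eigenvector by Brouwer's theorem. When $\nu(X)>0$, an optimal apex $a'$ satisfies $T(a')\leq a'-\nu(X)$, so the eigenvalue is negative.

**Theorem 22.** *Define*
$$\theta_*:=\frac12\log\frac{\alpha_+\,\mathbb E[e^{-\Delta}]}{\alpha_-\,\mathbb E[e^{\Delta}]},\qquad\pi:=\frac1{1+e^{-\Delta-\theta_*}}.$$
*For any choice of eigenpair, the probability of misclassifying a new point of class $+$, given the signal and the training data, converges in probability to*
$$\frac{\mathbb E\,[1-\pi^2]}{\mathbb E\,[1+\pi^2/(1-\pi)]}.\tag{5.1}$$
*The same holds for class $-$, with $1-\pi$ in place of $\pi$. These limits depend on the sample sizes only through $\alpha_+/\alpha_-$.*

**5.2. Comparison with independent features.** Given an eigenpair, let $u_j:=\max(x_j-a)$. We shift $a$ so that $\sum_{c(j)=-}e^{-u_j}=1$, and define $\theta$ by $\sum_{c(j)=+}e^{-u_j}=e^\theta$. Let
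$$\tau_i^\pm:=\min_{c(j)=\pm}e^{u_j-X_{ij}}=e^{-P^\pm(a)_i}.$$
Let $\sigma_i$ be the sign with the smaller $\tau_i^\pm$, and let $\tau_i:=\tau_i^+\vee\tau_i^-=e^{t-a_i}$. The *profile* $(\theta,t,(\mu_i,\sigma_i,\tau_i)_{i\in[d]})$ determines the classifier.

For fixed $(\theta,t)$, we define a reference model $\mathbb P_{\theta,t}$ in which the features are independent. Given $\mu_i$, feature $i$ carries two independent Poisson processes on $[0,\infty)$, with rates $e^{\theta+\mu_i^+}$ and $e^{\mu_i^-}$. Their first arrival times $\tau_i^\pm$ define $\sigma_i$, $\tau_i$ and a profile as above. Let $N^\pm$ be the number of arrivals of sign $\pm$ in $[0,e^{-t}\tau_i^\mp]$, summed over $i$.

The following lemma is a bound of Kac–Rice type.

**Lemma 23.** *For every Borel set $B$, the probability that some eigenpair has its profile in $B$ is at most*
$$p^3\int_{\mathbb R}\int_0^\infty\mathbb P_{\theta,t}\big(N^+=p_+,\ N^-=p_-,\ \text{profile}\in B\big)\,dt\,d\theta.$$

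*Proof.* We argue conditionally on the signal, and average over it at the end.

*Patterns.* Since $X_{ij}-u_j\leq a_i$, every eigenpair satisfies
$$e^{u_j-X_{ij}}\geq e^{-t}\tau_i^{-c(j)}\qquad\text{for all }i,j.\tag{5.2}$$
For each $j$, choose $i=\phi(j)$ with $X_{ij}-u_j=a_i$. Then $P^{c(j)}(a)_i=a_i$, so $P^{-c(j)}(a)_i=a_i-t$. Hence each fiber of $\phi$ lies in one class. Let $\psi(i)$ be a point of the opposite class achieving $\tau_i^{-c(j)}$. We call $(\phi,\psi)$ a *pattern*. With $g:=\psi\circ\phi$,
$$X_{\phi(j),j}=X_{\phi(j),g(j)}+u_j-u_{g(j)}+t\qquad(j\in[p]).\tag{5.3}$$

The $p$ entries on the left are distinct, and none of them occurs on the right. Summing (5.3) along a cycle of $g$ expresses $t$ in terms of the entries. Two distinct cycles would thus give a nontrivial linear relation between entries. There are finitely many patterns, so almost surely $g$ has a single cycle.

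*Change of variables.* Fix such a pattern. We take $u$ modulo constants, with Lebesgue measure $du$ on $(u_j-u_1)_{j>1}$. Consider the linear map $(u,t)\mapsto(u_j-u_{g(j)}+t)_j$. Removing the leaves of $g$ one by one shows that its determinant is, up to sign, the length of the cycle, which lies between $1$ and $p$.

So we may use (5.3) to replace the $p$ entries on its left by $(u,t)$. The pattern then contributes at most $p\iint f_{\phi,\psi}(u,t)\,du\,dt$. Here $f_{\phi,\psi}$ is an expectation over the other entries. Its integrand is the product of the $p$ densities at the values (5.3), restricted to the event that (5.2) holds, that $\psi$ achieves the minima, and that the profile is in $B$.

*Poisson interpretation.* For fixed $u$, the variable $e^{u_j-X_{ij}}$ is exponential with rate $\lambda_{ij}:=e^{\mu_i^{c(j)}-u_j}$. View it as the first arrival of a Poisson process $\Pi_{ij}$ of that rate, these processes being independent. The density of $X_{ij}$ at the point where $e^{u_j-X_{ij}}=s$ is $\lambda_{ij}se^{-\lambda_{ij}s}$. This is also the probability that $\Pi_{ij}$ has exactly one arrival in $[0,s]$.

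Let $N_{ij}$ count the arrivals of $\Pi_{ij}$ in $[0,e^{-t}\tau_i^{-c(j)}]$. Consider a row $i$ whose fiber $\phi^{-1}(i)$ is nonempty, say positive, and condition on its entries of class $-$.

- For $j$ in the fiber, the density is the probability that $N_{ij}=1$.
- For the other positive $j$, (5.2) has the probability that $N_{ij}=0$.
- For negative $j$, both (5.2) and $N_{ij}=0$ then hold automatically.

In both descriptions, $\sigma_i=+$ and $\tau_i=\tau_i^-$. For a row with empty fiber, (5.2) says almost surely that all the $N_{ij}$ vanish. Therefore
$$f_{\phi,\psi}(u,t)=\mathbb P\big(N_{ij}=\mathbf 1_{\phi(j)=i}\text{ for all }i,j,\ \ \psi\text{ achieves the minima},\ \ \text{profile}\in B\big).$$
These events are almost surely disjoint for distinct patterns. Each implies that $\sum_iN_{ij}=1$ for every $j$.

*Integration.* Merging the processes of each class in each row gives the model $\mathbb P_{\theta,t}$. Given the merged processes, each arrival of class $c$ belongs to point $j$ of that class independently, with probability $\omega_j:=e^{-u_j}/\sum_{c(k)=c}e^{-u_k}$. Hence
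$$\sum_{\phi,\psi}f_{\phi,\psi}(u,t)\leq p_+!\,p_-!\,\Big(\prod_j\omega_j\Big)\,\mathbb P_{\theta,t}\big(N^\pm=p_\pm,\ \text{profile}\in B\big).$$
Finally, $du=d\theta\,d\omega^+d\omega^-/\prod_j\omega_j$, where $\omega^\pm$ ranges over a simplex of volume $1/(p_\pm-1)!$. Integrating out $\omega^\pm$ leaves the factor $p\,p_+p_-\leq p^3$. □

*Proof of Theorem 22.* Let $x$ be a new point of class $+$. The variables $e^{a_i-x_i}$ are independent exponentials, with rates proportional to $e^{\mu_i^+}\tau_i$. So the error probability is
$$\mathrm{err}=\frac{\sum_{i:\,\sigma_i=-}e^{\theta+\mu_i^+}\tau_i}{\sum_ie^{\theta+\mu_i^+}\tau_i}.\tag{5.4}$$

With high probability, $|X_{ij}|\leq4\log d$ for all $i,j$. Then every eigenpair has $|\theta|\leq9\log d$, and $t\leq9\log d$ by summing (5.3) along a cycle. Fix $\varepsilon>0$. Let $B$ be the set of profiles in this range for which (5.4) differs from (5.1) by more than $\varepsilon$. It suffices to show that the integrand in Lemma 23 is exponentially small in $d$, uniformly in $(\theta,t)$.

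Under $\mathbb P_{\theta,t}$, the variable $N^\pm$ is a sum of $d$ i.i.d. terms. Given $\mu_i$, the $i$-th term is geometric with mean $e^{\pm\theta-t\pm\Delta_i}$, so it increases stochastically with $\pm\theta-t$. The two equations $e^{\pm\theta-t}\,\mathbb E[e^{\pm\Delta}]=\alpha_\pm$ have the unique solution $(\theta_*,\kappa)$. By Chernoff's bound and monotonicity, $\mathbb P_{\theta,t}(N^+=p_+,N^-=p_-)$ is exponentially small, uniformly outside any fixed neighborhood of this point.

Inside a bounded neighborhood, both sums in (5.4) have i.i.d. terms with uniformly exponential tails. Let $\tau^\pm$ be independent exponentials with rates $\lambda^\pm$, and let $\pi_\theta:=\lambda^+/(\lambda^++\lambda^-)$. Then
$$\mathbb E\big[\lambda^+\tau^+\mathbf 1_{\tau^+>\tau^-}\big]=1-\pi_\theta^2,\qquad\mathbb E\big[\lambda^+(\tau^+\vee\tau^-)\big]=1+\frac{\pi_\theta^2}{1-\pi_\theta}.$$
In our model, $\pi_\theta=1/(1+e^{-\Delta_i-\theta})$. So the ratio of the means of the two sums is continuous in $\theta$, and equals (5.1) at $\theta_*$. For a small enough neighborhood, Bernstein's inequality makes $\mathbb P_{\theta,t}(\text{profile}\in B)$ exponentially small there too. The case of class $-$ is symmetric. □

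**Remark 24.** Take a single example $x^\pm$ of each class. Use the apex $\min(x^++\theta_*,x^-)$, and put $i$ in $I^+$ when $x_i^++\theta_*>x_i^-$. The variables $e^{-x_i^+-\theta_*}$ and $e^{-x_i^-}$ have the law of $\tau_i^\pm$ in the reference model at $\theta_*$. So this classifier also has limiting error (5.1). The maximum of many Gumbel variables is a shifted Gumbel variable, so the projections (2.1) do not average out the noise.

**Example 25.** Take equal classes, and let $\mu^+=-\mu^-$ be uniform on $\{-\frac12,\frac12\}$. With high probability, the data are separable for $\alpha<2\cosh1\approx3.09$. Throughout this range, the test error tends to
$$\frac{2+\cosh1}{(1+\cosh1)(1+2\cosh1)}\approx0.34.$$
The classifier with apex $0$ that gives each coordinate to the class with the larger sample mean has limiting error $1/(1+e)\approx0.27$. Maximizing the tropical margin is thus strictly suboptimal here, even among tropical hyperplanes.

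**Remark 26.** Theorem 22 is proved only for Gumbel noise. Our results on the margin assume independent features, so they do not cover the Veronese features of [3]. Theorem 15 does cover them.
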